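# Exact Stability Limits of Risk-Averse Control by Weighted Stochastic Riccati Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the stability guarantee of weighted stochastic Riccati (WSR) equations extends in the risk-averse direction. These equations yield linear controllers for systems with i.i.d. matrices. Mean-square (MS) stability was known for sensitivity parameters $\theta$ in an unspecified neighborhood of zero. We show that risk aversion can destabilize a plant that needs no control.

Consider the sigmoid weight with parameters $\beta\ge\alpha>0$, and problems whose risk-neutral optimal cost is at most $1/(1-\gamma)$ times the one-step state cost. Every positive definite solution is MS stabilizing if $0<\theta\le1/\gamma-1$. For every larger $\theta$, we construct an MS stable plant with two states and one input for which this solution is unique, the standard iteration converges to it, and the controlled state diverges almost surely. Above the threshold, the worst-case MS growth rate is exactly $(1+\theta)\gamma$ if $\beta=\alpha$, and the worst-case almost-sure rate is a truncated Specht ratio if $\beta\le6\alpha/5$.

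With more states, every smooth, positive, nonconstant weight that is nondecreasing in the predictive cost destabilizes some plant that is stable along all parameter sequences. For the exponential weight, the worst-case growth rate is infinite for every $\theta>0$. Such failures cannot occur if the reference state in the weight is aligned with the dominant closed-loop mode.

## 1 Introduction

Linear systems with independent and identically distributed (i.i.d.) matrices model packet loss, random sampling, and multiplicative noise. Minimizing their expected quadratic cost leads to a stochastic Riccati equation, whose solution is mean-square (MS) stabilizing whenever some linear feedback is (De Koning, 1982). Risk-averse control puts additional emphasis on expensive outcomes. The classical exponential criterion (Jacobson, 1973) also brings robustness, in the form of a stochastic small gain theorem (Dupuis et al., 2000).

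For i.i.d. matrices, Ito et al. (2019) obtained risk-sensitive linear (RSL) controllers by reweighting the parameter distribution. Ito, Fujimoto, and Tadokoro (2023), hereafter IFT, developed this idea into the weighted stochastic Riccati (WSR) equations and introduced robust RSL (RRSL) controllers. Their Theorem 6 shows that every positive definite solution is stabilizing under the *reweighted* distribution. Their Theorem 5 gives MS stability under the *true* distribution when the sensitivity parameter $\theta$ lies in some plant-dependent interval around zero.

It is natural to ask whether an upper bound on $\theta$ is needed at all. A risk-averse weight makes the design model pessimistic, and all RRSL controllers tested by IFT are stabilizing. Perturbation analyses give sufficient conditions for a Riccati design to tolerate an inaccurate distribution (Coppens and Patrinos, 2020; Du et al., 2021). Distributionally robust design enforces stability over a set of distributions (Schuurmans et al., 2019). Neither approach decides the question, because a WSR weight is generated by the solution itself and always favors expensive outcomes. We know of no earlier destabilizing example or sharp bound for such weights.

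This study answers the question through four results.

1. **Threshold:** For RRSL control with $\beta\ge\alpha>0$, we find the exact range of $\theta$ on which a bound on the risk-neutral cost guarantees stability. Beyond it, almost-sure divergence occurs with two states (Theorem 2).
2. **Growth rates:** We bound the MS and almost-sure growth rates in every dimension (Theorem 1). Above the threshold, two-state plants approach the first bound if $\beta=\alpha$ and the second if $\alpha\le\beta\le6\alpha/5$ (Theorem 2).
3. **Generality:** Every nontrivial risk-averse rule in the sense of Definition 1 destabilizes some stable plant. For RSL control, the growth rate can be arbitrarily large (Theorem 3).
4. **Remedy:** Every solution with an aligned reference state is MS stabilizing. This includes all scalar plants, so two states are the minimum for a counterexample (Theorem 4).

Section 2 poses two problems, which Sections 3 and 4 solve. Section 5 gives unstable examples with the design parameters used by IFT, and Section 6 concludes.

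**Notation:**

- $I$, $e_i$: the identity matrix and the $i$-th unit vector
- $\succ$, $\succeq$: the positive definite and semidefinite orders
- $\|\cdot\|$: the Euclidean norm or its induced norm
- $x^+$: the value of $x$ after one step

## 2 Problem setting

### 2.1 Target systems

Consider
$$x_{t+1}=A_tx_t+B_tu_t,\qquad x_t\in\mathbb R^n,$$
where $\Lambda_t=(A_t,B_t)$ are i.i.d. copies of $\Lambda=(A,B)$ with finite second moments. For $u_t=-Lx_t$, put $M=A-BL$, $M_t=A_t-B_tL$, and $\Phi_t=M_{t-1}\cdots M_0$. The growth rates are
$$\rho_{\rm ms}=\lim_{t\to\infty}\big(\mathrm E\|\Phi_t\|^2\big)^{1/t},\qquad \rho_{\rm as}=\exp\lim_{t\to\infty}\tfrac2t\,\mathrm E\ln\|\Phi_t\|\le\rho_{\rm ms}.$$
The first is the spectral radius of $Y\mapsto\mathrm E[MYM^\top]$, and MS stability means $\rho_{\rm ms}<1$.

By the multiplicative ergodic theorem (Ruelle, 1979), almost surely $\|M_t\cdots M_1x\|^{2/t}\to\rho_{\rm as}$ for all $x$ outside a proper subspace determined by $M_1,M_2,\dots$. If $\Lambda$ has a density and $x_0\neq0$, then $x_1$ has a density and is independent of that subspace. In this case, $\rho_{\rm as}>1$ implies almost-sure exponential divergence from every $x_0\ne0$.

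### 2.2 Main problems

A *design problem* consists of the law of $\Lambda$, cost matrices $Q,R\succ0$, and the second moment $X\succ0$ of a reference state. For a pair $(\Pi,L)$ with $\Pi\succeq0$, the predictive cost of IFT is the random variable
$$J=\operatorname{tr}\big[X(Q+L^\top RL+M^\top\Pi M)\big].$$

**Definition 1 (Risk-averse rule).** A *risk-averse rule* is a $C^1$ function $\varphi:(0,\infty)^2\to(0,\infty)$ that is nondecreasing in its first argument. Its *weight* and *contrast* are
$$w=\frac{\varphi(J,\mathrm EJ)}{\mathrm E\,\varphi(J,\mathrm EJ)},\qquad h=\sup_{j,j',\mu>0}\frac{\varphi(j,\mu)}{\varphi(j',\mu)}\in[1,\infty].$$

**Example 1 (RSL rule).** For $\theta>0$, the rule $\varphi(j,\mu)=e^{\theta j}$ has $h=\infty$.

**Example 2 (RRSL rule).** For $\theta,\alpha,\beta>0$, the rule $\varphi(j,\mu)=1+\theta/(1+e^{-\alpha j+\beta\mu})$ has $h=1+\theta$.

The WSR map $H(\Pi,L)=(F,G)$ is defined by
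$$G=\big(R+\mathrm E[wB^\top\Pi B]\big)^{-1}\mathrm E[wB^\top\Pi A],\qquad F=Q+\mathrm E[wA^\top\Pi A]-\mathrm E[wA^\top\Pi B]\,G.$$
A *solution* is a fixed point of $H$ with $\Pi\succ0$ and $\mathrm E[w\|\Lambda\|^2]<\infty$. The *WSR iteration* applies $H$ repeatedly from $(0,0)$, and its first iterate is $(Q,0)$. Completing the square gives, for every gain $K$,
$$F\preceq Q+K^\top RK+\mathrm E\big[w(A-BK)^\top\Pi(A-BK)\big],\quad\text{with equality for }K=G.\tag{1}$$

Let $(\Pi_{\rm rn},L_{\rm rn})$ denote the risk-neutral solution, obtained with $w\equiv1$. For $\gamma\in(0,1)$, let $\mathcal C(\gamma)$ be the class of MS stabilizable design problems, of any dimensions, that satisfy
$$\Pi_{\rm rn}\preceq Q/(1-\gamma).$$
Every MS stabilizable problem belongs to some $\mathcal C(\gamma)$.

**Problem 1 (Limits of stability):** Determine when all solutions of all problems in $\mathcal C(\gamma)$ are stabilizing, and how fast the state can grow otherwise.

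**Problem 2 (Recovery of stability):** Find a choice of $X$ under which solutions are stabilizing for every risk-averse rule.

## 3 Stability limits: solution to Problem 1

### 3.1 Upper bounds on the growth rates

For $1/\gamma<h<\infty$, define
$$\Gamma(h,\gamma)=r_*\,h^{-(r_*-1)/(h-1)},\qquad r_*=\min\Big\{h\gamma,\ \frac{h-1}{\ln h}\Big\}.$$
We have $\Gamma(h,\gamma)>1$. When the second term attains the minimum, $\Gamma$ equals $(h-1)h^{1/(h-1)}/(e\ln h)$. This is the constant in the reverse arithmetic–geometric mean inequality of Specht (1960).

**Theorem 1 (Upper bounds).** *For a risk-averse rule with $1<h<\infty$, every solution of every problem in $\mathcal C(\gamma)$ satisfies $\rho_{\rm ms}\le h\gamma$. If $h\gamma>1$, it also satisfies $\rho_{\rm as}\le\Gamma(h,\gamma)$.*

*Proof.* See Appendix B.

### 3.2 Matching counterexamples

The following properties exclude heavy tails, an unstable plant, or a poor choice among several solutions as explanations of a failure.

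**Definition 2 (Benign problem).** A design problem is *$\gamma$-benign* for a given rule if:

- **(B1)** The input is scalar, $Q=I$, $R=1$, and $\Lambda$ has a continuous density with compact support.
- **(B2)** $\mathrm E[A^\top A]\preceq\gamma I$.
- **(B3)** There is exactly one solution, and the WSR iteration converges to it.

Under (B1) and (B2), the uncontrolled plant is MS stable, and (1) with $w\equiv1$ and $K=0$ shows that the problem lies in $\mathcal C(\gamma)$.

All our examples derive from one family of plants. The state is $x=(\xi,v)$, where $\xi$ is a vector and $v$ is a scalar. A mode $i\in\{0,1\}$ is drawn at each step:
$$\begin{aligned}&\text{mode 1 (probability }p\text{):}&&\xi^+=S\xi,&&v^+=b_1u,\\&\text{mode 0 (probability }1-p\text{):}&&\xi^+=\varepsilon(v+u)e_1,&&v^+=b_0u.\end{aligned}\tag{2}$$

Mode 1 is expensive because it sustains $\xi$. When this mode is overweighted, $\xi$ appears so costly that the controller cancels the leak from $v$ into $\xi$ by choosing $u\approx-v$. This creates the loop $v^+\approx-b_iv$, whose larger gain we place in the underweighted mode 0. The mechanism resembles the cancellation of zeros in cheap control (Kwakernaak and Sivan, 1972), but here the weight itself produces the incentive to cancel.

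**Theorem 2 (Exact limits of RRSL control).** *Consider the RRSL rule with $\theta>0$ and $\beta\ge\alpha>0$. Let $\gamma\in(0,1)$ and $h=1+\theta$. Let $\mathcal B$ be the set of $\gamma$-benign problems with $n=2$ and $X$ a multiple of $I$.*

*(i) If $h\gamma\le1$, every solution of every problem in $\mathcal C(\gamma)$ is MS stabilizing.*

*(ii) If $h\gamma>1$, some problem in $\mathcal B$ has $\rho_{\rm as}>1$.*

*(iii) If $h\gamma>1$, then*
$$\sup_{\mathcal B}\rho_{\rm as}=\Gamma(h,\gamma)\ \text{ for }\beta\le\tfrac65\alpha,\qquad\sup_{\mathcal B}\rho_{\rm ms}=h\gamma\ \text{ for }\beta=\alpha.$$

*Proof.* See Appendix C.

**Remark 1 (Contribution of Theorem 2).** For these RRSL rules, the largest upper endpoint of a stability interval valid throughout $\mathcal C(\gamma)$ is $1/\gamma-1$. The plant-dependent endpoint in Theorem 5 of IFT therefore cannot be replaced by any positive constant. Weakening MS stability to almost-sure stability gains nothing. The formula for $\rho_{\rm as}$ covers the values $(\alpha,\beta)=(10,11)$ used by IFT.

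The next theorem shows that changing the shape of the weight does not remove the failure. The state dimension may now depend on the rule and on the prescribed constants.

**Theorem 3 (Failure of every nontrivial rule).** *Consider a risk-averse rule with $1<h\le\infty$, and let $\gamma\in(0,1)$.*

*(i) There are a problem satisfying (B1) and (B3) and a matrix $D\succ0$ such that $A^\top DA\preceq D/2$ on the whole support of $\Lambda$, whereas the solution has $\rho_{\rm as}>1$.*

*(ii) If $\varphi$ does not depend on $\mu$ and $h\gamma>1$, this problem can be chosen $\gamma$-benign.*

*(iii) For the RSL rule with any $\theta>0$, it can be chosen $\gamma$-benign with both $\rho_{\rm as}$ arbitrarily large and $\operatorname{tr}X$ arbitrarily small.*

*Proof.* See Appendix D.

**Remark 2 (Contribution of Theorem 3).** Without control, these plants contract along every parameter sequence. Theorem 1 and part (ii) show that $h\gamma=1$ is the threshold for every rule that depends on $J$ alone. Part (iii) shows that upper bounds on $\theta$, $\gamma$, and $\theta\operatorname{tr}(X\Pi_{\rm rn})$, however small, cannot certify an RSL controller.

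## 4 Aligned reference states: solution to Problem 2

The predictive cost makes the design pessimistic only on average over the reference state. In (2), the design is pessimistic about $\xi$ and optimistic about $v$. This suggests letting the reference state follow the mode that grows fastest. In this section, $X$ may be singular.

**Definition 3 (Alignment).** A nonzero $X\succeq0$ is *aligned* with $L$ if $\mathrm E[MXM^\top]=\rho_{\rm ms}X$, where the expectation is unweighted.

**Theorem 4 (Stability under alignment).** *Consider any risk-averse rule.*

*(i) If $(\Pi,L)$ is a solution for $X$, and $X$ is aligned with $L$, then*
$$\rho_{\rm ms}\le1-\operatorname{tr}(XQ)/\operatorname{tr}(X\Pi)<1.$$
*In particular, every solution is MS stabilizing when $n=1$.*

*(ii) Suppose that $\Lambda$ is bounded and that some $K$ and $D\succ0$ satisfy*
$$Q+K^\top RK+\mathrm E[w(A-BK)^\top D(A-BK)]\preceq D$$
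*for all positive functions $w(\Lambda)$ with $\mathrm Ew=1$ and $\sup w/\inf w\le h$. Then, for every $\nu>0$, there is a triple $(\Pi,L,X)$ as in (i) with $\operatorname{tr}X=\nu$.*

*Proof.* See Appendix E.

**Remark 3 (Contribution of Theorem 4).** The plants constructed for Theorems 2 and 3 satisfy the hypothesis of (ii) with $K=0$. Each is therefore stabilized by the same rule, with the same $\theta$, after $X$ alone is changed. Part (ii) asserts existence and does not supply an algorithm.

## 5 Numerical example

### 5.1 Plant system and setting

We adopt the design parameters of IFT, Section 5: the RRSL rule with $\alpha=10$, $\beta=11$, and $\theta=1$, together with $Q=3I$, $R=1$, and $X=I$. The plant is (2) with $p=1/2$, $\varepsilon=1$, and a scalar $S=a$. The table lists two choices of the remaining parameters. We keep the two-point law so that the results can be checked by hand.

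| $a^2$ | $(b_0^2,b_1^2)$ | $\rho_{\rm ms}$ without control | RRSL gain | $\rho_{\rm ms}$ with RRSL |
|---|---|---|---|---|
| 1.4884 | $(3,\,0)$ | 0.744 | $(0,\ 0.8389)$ | 1.056 |
| 1.49985 | $(3/2,\,3/4)$ | 0.750 | $(0,\ 0.9802)$ | 1.081 |

### 5.2 Existence and location of the solutions

Any weight assigns mode 1 a probability $q\in[1/3,2/3]$. The risk-neutral solution for such a $q$ depends continuously on $q$, so the intermediate value theorem yields a WSR solution.

By the calculation in Lemma 2 of Appendix A, now with $Q=3I$, every solution has the form $\Pi=\operatorname{diag}(P,\pi)$, $L=(0,l)$. With $y=(1-q)P$ and $\sigma=qb_1^2+(1-q)b_0^2$, it satisfies $0<l<1$ and
$$P=\frac3{1-qa^2},\qquad \pi-3=y(1-l)=l^2+y(1-l)^2+\sigma\pi l^2.$$
The predictive costs in the two modes therefore obey $J_0\le6+l^2+P$ and $J_1\ge6+l^2+1.4884P$. Hence $q>1/2$ and $P>11.7$.

Put $s=1.19P-7$. The sigmoid arguments satisfy $4.5J_1-5.5J_0\ge s$ and $4.5J_0-5.5J_1\le-s$, so $q\ge(2-e^{-s})/3$. From $s>6.9$ we obtain $P>360$, and then $s>400$. Thus every solution has $|q-2/3|<e^{-400}$.

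### 5.3 Instability

At $q=2/3$, both plants have $\sigma=1$ and $y(1-l)^2=4l$. The closed loop is triangular, so $\rho_{\rm ms}=\max\{a^2,\ l^2(b_0^2+b_1^2)\}/2$. These formulas give the table. For the second plant, $\rho_{\rm as}\ge l^2|b_0b_1|>1.019$. Its uncontrolled state reaches zero in finite time almost surely, whereas its controlled state diverges almost surely whenever $v_0\neq0$.

## 6 Conclusion

The restriction to small $\theta$ in the stability theory of WSR equations is necessary even for risk-averse weights. For RRSL control with $\beta\ge\alpha>0$, the exact uniform limit is $\theta\le1/\gamma-1$, and for RSL control no positive uniform limit exists. Solutions with an aligned reference state are always stabilizing. Our counterexamples have bimodal laws, so the limits for Gaussian or log-concave parameters remain open. Efficient computation of aligned solutions is also open.

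## Appendix

### A Supporting results

**Lemma 1 (De Koning, 1982; see also IFT, Lemma 3).** *Let $w\equiv1$ and let the plant be MS stabilizable. Then there is exactly one solution, the iteration from $(0,0)$ converges to it, and its gain is MS stabilizing.*

In the rest of this appendix and in Appendices C and D, the input is scalar, $Q=I$, and $R=1$. Let $\mathcal O=\{(\Pi,L):\Pi\succ0\}$. Call a $C^1$ map of $\mathcal O$ into itself *settled at* $z$ if:

- $z$ is its only fixed point;
- its derivative at $z$ has spectral radius less than one;
- the orbit of $(I,0)$ converges to $z$.

A settled WSR map satisfies (B3). Let $\mathcal R_q$ denote the risk-neutral map of (2) with $p$ replaced by $q$.

**Lemma 2 (Fixed weights).** *Let $q\in(0,1)$ and $\varepsilon>0$, and let $\sqrt q\,S$ have spectral radius less than one. Then $\mathcal R_q$ is settled at a point $z_q$. Along the orbit of $(I,0)$, we have $\Pi=\operatorname{diag}(P,\pi)$ and $L=(0,l)$, where*
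$$P^+=I+qS^\top PS,\qquad l^+=\frac y{1+y+\sigma\pi},\qquad\pi^+=1+y(1-l^+),\tag{3}$$
*with $y=(1-q)\varepsilon^2P_{11}$ and $\sigma=qb_1^2+(1-q)b_0^2$. If $\sigma=1$, then $1-\sqrt{2/y}\le l<1$ at $z_q$.*

*Proof.* With $u=0$, the component $v$ vanishes after one step and $\xi$ decays in mean square, so Lemma 1 applies. The map $\mathcal R_q$ depends only on $\Pi$. Since $G$ is the minimizer in (1), the derivative of $F$ at $z_q$ is $\Delta\mapsto\mathrm E_q[M^\top\Delta M]$, where $\mathrm E_q$ uses mode probability $q$. Its spectral radius is less than one by Lemma 1.

For $\Pi=\operatorname{diag}(P,\pi)$, one step minimizes
$$\xi^\top(I+qS^\top PS)\xi+v^2+y(v+u)^2+(1+\sigma\pi)u^2$$
over $u$, which gives (3). At a fixed point with $\sigma=1$, we have $y(1-l)=l(1+\pi)=l(2+y(1-l))$. Hence $y(1-l)^2=2l\le2$. ∎

The next lemma is a standard persistence argument; compare Smith and Waltman (1999).

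**Lemma 3 (Persistence).** *Let $H$ be settled at $z$, and let $H_k$ be $C^1$ maps of $\mathcal O$ into itself. Let a compact set $\mathcal K\subset\mathcal O$ contain the $H$-orbit of $(I,0)$ and all fixed points of all $H_k$. If $H_k\to H$ in $C^1$ on a neighborhood of $\mathcal K$, then for large $k$ the map $H_k$ is settled at a point $z_k$ with $\|z_k-z\|=O(\|H_k(z)-z\|)$.*

*Proof.* Use a norm in which $\|\partial H(z)\|<1$. There are a closed ball $V$ about $z$ and $\kappa<1$ such that $\|\partial H_k\|\le\kappa$ on $V$ for large $k$. Since $H_k(z)\to z$, the map $H_k$ is eventually a contraction of $V$ into itself. Its fixed point there satisfies $\|z_k-z\|\le\|H_k(z)-z\|/(1-\kappa)$.

On $\mathcal K\setminus\operatorname{int}V$, the quantity $\|H(z')-z'\|$ is bounded away from zero, so $H_k$ has no other fixed point for large $k$. The $H$-orbit enters $\operatorname{int}V$ in finitely many steps, and so does the $H_k$-orbit for large $k$. ∎

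To obtain a density, let $U$ have the shape of $\Lambda$, be independent of the mode, and have independent entries with density $1-|s|$ on $[-1,1]$. The *$\tau$-smoothing* of a problem replaces $\Lambda$ by $\Lambda+\tau U$ and $X$ by $X+\tau I$. Almost-sure growth rates need not be continuous under such a change, so we bound them directly.

**Lemma 4 (Smoothing).** *Suppose that the WSR map of (2), for some nonzero $X\succeq0$, is settled at a point with gain $(0,l)$, $l>0$. Suppose also that some $D\succ0$ and $\kappa<1$ satisfy $\mathrm E[wA^\top DA]\preceq\kappa D$ for all weights of the $\tau$-smoothing and all small $\tau$. Then the $\tau$-smoothing satisfies (B1) and (B3) for small $\tau>0$, and*
$$\liminf_{\tau\to0}\rho_{\rm ms}\ge l^2\,\mathrm E\,b_i^2.$$
*If $b_0b_1\ne0$, then also*
$$\liminf_{\tau\to0}\rho_{\rm as}\ge l^2\exp\mathrm E\ln b_i^2.$$

*Proof.* Property (B1) is immediate. Scale $D$ so that $D\succeq I$. For a solution of the smoothed problem, let $\lambda$ be least with $\Pi\preceq\lambda D$. Taking $K=0$ in (1) gives $\lambda\le1+\kappa\lambda$, and taking $K=L$ gives $I+L^\top L\preceq\Pi$. All solutions thus lie in one compact subset of $\mathcal O$.

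The WSR map is jointly $C^1$ in $\tau\ge0$ and $(\Pi,L)$, because $U$ is bounded and $J\ge\operatorname{tr}X>0$. Lemma 3 gives (B3), with gain $(0,l)+O(\tau)$. For $\tau=0$ we have $v^+=-b_ilv$, so continuity of the spectral radius proves the bound on $\rho_{\rm ms}$.

Now let $b=l\min_i|b_i|>0$. Below, $C$ and $C_1$ denote positive constants independent of $\tau$, the time, and the state. Fix $x=(\xi,v)$ with $v\ne0$. In mode $i$, the smoothed closed loop satisfies
$$|v^++b_ilv|\le C_1\tau\|x\|.\tag{4}$$
Given the mode, $v^+$ has a density bounded by $\sqrt n/(\tau\|x\|)$. Indeed, it contains an independent summand $\tau U_{nj}[x]_j$ with $|[x]_j|\ge\|x\|/\sqrt n$. In particular, $v^+\neq0$ almost surely.

Put $N=|v|+\tau\|x\|$ and $Y=N/|v^+|$. If $C_1\tau\|x\|\le b|v|/2$, then (4) gives $Y\le C$. Otherwise $N\le C\tau\|x\|$, and the density bound gives $\Pr(Y>s)\le C/s$ for all $s>0$. In both cases,
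$$\mathrm E\ln\max\{Y,1\}\le C.\tag{5}$$

Let $T=\|x\|/|v|\ge1$. In mode 0, the unperturbed next state depends only on $v$, so $\|x^+\|\le CN$ and $T^+\le CY$. In mode 1, we have $\|x^+\|\le C\|x\|\le CTN$, so $T^+\le CYT$. Therefore $\mathrm E[\ln T^+\mid x]\le C+p\ln T$. Starting from $x_0=e_n$, we obtain $\sup_t\mathrm E\ln T_t\le C/(1-p)$, and hence
$$\Pr(T_t>\tau^{-1/2})\le C/\ln(1/\tau).$$

If $T_t\le\tau^{-1/2}$, then (4) gives $|v_{t+1}/v_t|\ge|b_i|l-C_1\sqrt\tau$. This event is independent of the current mode. On its complement, use $|v_{t+1}/v_t|\ge1/Y$ and (5). It follows that
$$\mathrm E\ln|v_{t+1}/v_t|\ge\mathrm E\ln|b_il|-o(1)\quad\text{as }\tau\to0,$$
uniformly in $t$. Summing over $t$ and using $\|\Phi_t\|\ge|v_t|$ proves the bound on $\rho_{\rm as}$. ∎

### B Proof of Theorem 1

Let $w$ be the weight at a solution $(\Pi,L)$, and put $m=\operatorname{ess\,inf}w$. Then $m\le w\le hm$ almost surely, and $m\le1\le hm$. We first show that
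$$\mathrm E[wM^\top\Pi M]\preceq g\Pi,\qquad g=\min\{1,hm\gamma\}.\tag{6}$$
By (1), the left side is at most $\Pi-Q$. This covers the case $g=1$.

Suppose that $g<1$. Let $\lambda$ be least with $\Pi\preceq\lambda\Pi_{\rm rn}$, and put $W=Q+L_{\rm rn}^\top RL_{\rm rn}$. Taking $K=L_{\rm rn}$ in (1) and using the risk-neutral equation gives
$$\Pi\preceq W+hm\lambda(\Pi_{\rm rn}-W).$$
Choose $x$ with $x^\top\Pi_{\rm rn}x=1$ and $x^\top\Pi x=\lambda$. Then $s=1-x^\top Wx$ lies in $[0,\gamma]$. Since $hm\ge1$,
$$\lambda\le\frac{1-s}{1-hms}\le\frac{1-\gamma}{1-g}.$$
Thus $\Pi\preceq Q/(1-g)$, which means $\Pi-Q\preceq g\Pi$. This proves (6).

Because $w\ge m$, inequality (6) gives $\rho_{\rm ms}\le g/m\le h\gamma$.

Iterating (6) gives
$$\mathrm E\Big[\operatorname{tr}(\Phi_t^\top\Pi\Phi_t)\prod_{k<t}w(\Lambda_k)\Big]\le g^t\operatorname{tr}\Pi.$$
Jensen's inequality then yields $\rho_{\rm as}\le g\exp(-\mathrm E\ln w)$. Put $r=1/m\ge1$. Bounding the logarithm below by its chord on $[m,hm]$ gives $\mathrm E\ln w\ge-\ln r+\frac{r-1}{h-1}\ln h$. Hence
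$$\rho_{\rm as}\le\min\{r,h\gamma\}\,h^{-(r-1)/(h-1)}.$$
For $h\gamma>1$, the right side increases on $[1,r_*]$ and decreases afterwards. Its maximum is $\Gamma(h,\gamma)$. ∎

### C Proof of Theorem 2

At any given solution, the RRSL rule takes values between $1+\theta/(1+e^{\beta\mathrm EJ})$ and $1+\theta$. Appendix B therefore applies with some $h'<h$, which proves (i).

Now let $h\gamma>1$. Choose $0<p<(h\gamma-1)/\theta$, and set
$$w_0=\frac1{1+\theta p},\qquad w_1=\frac h{1+\theta p},\qquad q=pw_1.$$
Then $1-q=(1-p)w_0$ and $1/w_1<\gamma$. Every weight with $\sup w/\inf w\le h$ assigns mode 1 a probability of at most $q$. We also require
$$\beta(2q+p)<\alpha(2q+1).\tag{7}$$
Condition (7) holds for all small $p$. It holds for all $p<1/2$ if $\beta\le6\alpha/5$, because then $2q+6p<5$. It holds for every $p$ if $\beta=\alpha$.

Take (2) with $X=cI$, a small $\varepsilon\in(0,1)$, and a scalar $S=a$ with $a^2=(1-\varepsilon^3)/q$. Use one of the choices
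$$\text{(a)}\ \ b_i^2=1/w_i,\qquad\qquad\text{(b)}\ \ b_0^2=1/(1-q),\ \ b_1=0.$$
Both give $\sigma=1$. At $z_q$ we have $P=\varepsilon^{-3}$ and $y=(1-q)/\varepsilon$, so Lemma 2 gives $l\to1$ as $\varepsilon\to0$. For small $\varepsilon$, we also have
$$\mathrm E[A^\top A]=\operatorname{diag}\big(pa^2,(1-p)\varepsilon^2\big)\prec\gamma I.\tag{8}$$

*Step 1: locating all solutions.* Let $\mathcal K$ be the compact set of pairs $(\operatorname{diag}(P,\pi),(0,l))$ with
$$1\le P\le\varepsilon^{-3},\qquad1\le\pi\le1+\varepsilon^2P,\qquad0\le l\le\frac{\varepsilon^2P}{1+\varepsilon^2P}.$$
For $0<q'\le q$, the entry $P$ is nondecreasing and at most $\varepsilon^{-3}$ along the $\mathcal R_{q'}$-orbit of $(I,0)$. By (3), this orbit and its limit $z_{q'}$ lie in $\mathcal K$. Every WSR solution is a fixed point of some such $\mathcal R_{q'}$. Hence $\mathcal K$ contains all solutions, for every $c$.

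*Step 2: separating the modes.* On $\mathcal K$, we have $l^2\le l^2\pi\le\varepsilon^2P$. The predictive costs in the two modes satisfy
$$J_1/c=2+l^2+a^2P+b_1^2l^2\pi\ge2+a^2P,$$
$$J_0/c=2+l^2+\varepsilon^2(1-l)^2P+b_0^2l^2\pi\le2+(2+b_0^2)\varepsilon^2P.$$
For small $\varepsilon$, the ratio of these bounds increases with $P$. Thus, throughout $\mathcal K$,
$$\frac{J_1}{J_0}\ge\frac{2+a^2}{2+(2+b_0^2)\varepsilon^2},$$
and the right side tends to $1+1/(2q)$ as $\varepsilon\to0$. The ratio $J_1/\mathrm EJ$ increases with $J_1/J_0$ and equals $(2q+1)/(2q+p)$ at this limit. By (7) and $\beta\ge\alpha$, every sufficiently small $\varepsilon$ therefore gives
$$\alpha J_1>\beta\,\mathrm EJ>\alpha J_0\quad\text{on }\mathcal K.\tag{9}$$

*Step 3: saturating the sigmoid.* Fix such an $\varepsilon$. The functions $J_i/c$ do not depend on $c$. By (9), there are $\delta>0$ and a compact neighborhood of $\mathcal K$ in $\mathcal O$ on which the sigmoid argument is at least $c\delta$ in mode 1 and at most $-c\delta$ in mode 0. There, the weights equal $w_i+O(e^{-c\delta})$ and their derivatives are $O(ce^{-c\delta})$.

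Hence $H\to\mathcal R_q$ in $C^1$ on that neighborhood as $c\to\infty$. By Lemma 3, $H$ is settled for large $c$, at a point that tends to $z_q$. This point lies in $\mathcal K$ by Step 1.

*Step 4: smoothing.* After smoothing, every normalized weight with $\sup w/\inf w\le h$ satisfies
$$\mathrm E[wA^\top A]\preceq\big(\max\{1-\varepsilon^3,\varepsilon^2\}+O(\tau)\big)I.$$
Lemma 4 applies with $D=I$, and (8) persists. The smoothed problem thus belongs to $\mathcal B$.

Take $\varepsilon$ small, then $c$ large, and then $\tau$ small. Choices (a) and (b) give, respectively,
$$\sup_{\mathcal B}\rho_{\rm as}\ge w_0^{p-1}w_1^{-p}=(1+\theta p)h^{-p},\qquad\sup_{\mathcal B}\rho_{\rm ms}\ge\frac{1-p}{1-q}=1+\theta p.$$
The first bound exceeds one by the strict arithmetic–geometric mean inequality. Choosing $p$ small proves (ii).

For the almost-sure rate in (iii), let $1+\theta p$ increase to $r_*$. Since $r_*\le\theta/\ln(1+\theta)<1+\theta/2$, this uses only $p<1/2$. For the MS rate, let $1+\theta p$ increase to $h\gamma$. Theorem 1 supplies the reverse inequalities. ∎

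### D Proof of Theorem 3

Choose $p\in(0,1)$ and $0<j_0<j_1$, and put
$$\mu=(1-p)j_0+pj_1,\qquad w_i=\frac{\varphi(j_i,\mu)}{(1-p)\varphi(j_0,\mu)+p\varphi(j_1,\mu)},\qquad q=pw_1.$$
We require $w_1>w_0$. This is possible because $h>1$: some $\varphi(\cdot,\mu)$ is nonconstant, monotonicity gives $j_0<\mu<j_1$ with different values, and these numbers determine $p$.

Take (2) with $\xi\in\mathbb R^{k+2}$, $\varepsilon^2=\gamma/2$, and $b_i^2=1/w_i$. With $a^2=1/q$ and $d^2=j_1/j_0-1$, define $S$ by
$$Se_s=a\,e_{s+1}\ \ (1\le s<k),\qquad Se_{k+1}=d\,e_{k+2},\qquad Se_k=Se_{k+2}=0.$$
The first $k$ coordinates amplify the cost of the leak, and the next two fix the weight. Since $S$ is nilpotent, Lemma 2 applies. At $z_q$, we have $\sigma=1$ and $P_{11}=\sum_{s=0}^{k-1}(qa^2)^s=k$. Hence $l\to1$ as $k\to\infty$.

*Step 1: fixing the weight.* Let $X=j_0e_{k+1}e_{k+1}^\top$, and define
$$Z=\{(\Pi,L)\in\mathcal O:\ \Pi e_{k+2}=e_{k+2},\ Le_{k+1}=0\}.$$
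On $Z$, the predictive cost is $j_0$ in mode 0 and $j_0(1+d^2)=j_1$ in mode 1. Thus $H=\mathcal R_q$ on $Z$.

In both modes $Ae_{k+2}=0$, so $Fe_{k+2}=e_{k+2}$ at every point of $\mathcal O$. If $\Pi e_{k+2}=e_{k+2}$, then $B^\top\Pi Ae_{k+1}=0$ in both modes, so $Ge_{k+1}=0$. Consequently $H(Z)\subset Z$ and $H^2(\mathcal O)\subset Z$, which gives
$$H^{t+2}=\mathcal R_q^t\circ H^2\quad\text{on }\mathcal O.$$

Since $(I,0)\in Z$, its $H$-orbit converges to $z_q$, and $z_q\in Z$. Every fixed point of $H$ lies in $Z$ and hence equals $z_q$. Differentiating the last display gives
$$\partial H(z_q)^{t+2}=\partial\mathcal R_q(z_q)^t\,\partial H(z_q)^2\to0.$$
Therefore $H$ is settled at $z_q$.

*Step 2: smoothing.* In the coordinate order $v,\xi_1,\dots,\xi_{k+2}$, both values of $A$ are strictly lower triangular. A positive diagonal $D$ with sufficiently rapidly decreasing entries thus gives $A^\top DA\preceq D/4$ in both modes. For small $\tau$, the smoothed plant satisfies $A^\top DA\preceq D/2$ on its support.

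Lemma 4 applies, and the smoothed $X$ is positive definite. Taking $k$ large and then $\tau$ small makes $\rho_{\rm as}$ exceed any prescribed number below $w_0^{p-1}w_1^{-p}$. That quantity exceeds one because $w_0\neq w_1$, which proves (i).

*Step 3: imposing (B2).* Before smoothing, the eigenvalues of $\mathrm E[A^\top A]$ are at most
$$\max\{pa^2,\ pd^2,\ \varepsilon^2\}=\max\{1/w_1,\ \mu/j_0-1,\ \gamma/2\}.$$
Thus (B2) holds for small $\tau$ whenever
$$\gamma w_1>1,\qquad\mu<(1+\gamma)j_0.\tag{10}$$

For (ii), choose $j_0<j_1$ with $\varphi(j_1)/\varphi(j_0)>1/\gamma$. As $p\to0$, the weight $w_1$ tends to this ratio and $\mu\to j_0$. Hence (10) holds for small $p$.

For (iii), fix any $j_0>0$ and let $j_1=j_0(1+\gamma/(2p))$. Then $\mu=(1+\gamma/2)j_0$, and $\omega:=w_1/w_0=\exp(\theta\gamma j_0/(2p))$. As $p\to0$,
$$w_1=\frac{\omega}{1-p+p\omega}\to\infty,\qquad w_0^{p-1}w_1^{-p}=(1-p+p\omega)\,\omega^{-p}\ge p\,\omega^{1-p}\to\infty.$$
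So (10) holds and $\rho_{\rm as}$ can be made arbitrarily large. At the same time, $\operatorname{tr}X=j_0+n\tau$ can be made arbitrarily small. ∎

### E Proof of Theorem 4

(i) The weight is a nondecreasing function of $J$ with mean one. Chebyshev's association inequality gives $\mathrm EJ\le\mathrm E[wJ]$. Equality in (1) gives $\mathrm E[wJ]=\operatorname{tr}(X\Pi)$, and alignment gives
$$\mathrm EJ\ge\operatorname{tr}(XQ)+\rho_{\rm ms}\operatorname{tr}(X\Pi).$$
Combining these relations proves the bound. For $n=1$, every $X>0$ is aligned with every $L$.

(ii) Consider the nonempty compact convex set of triples $(\Pi,L,X)$ with
$$Q\preceq\Pi\preceq D,\qquad L^\top RL\preceq D,\qquad X\succeq0,\qquad\operatorname{tr}X=\nu.$$
On this set, $(F,G)$ is continuous in $(\Pi,L,X)$. By (1) and the hypothesis, $Q+G^\top RG\preceq F\preceq D$.

Let $\mathcal X(L)$ be the set of matrices of trace $\nu$ aligned with $L$. It is convex. It is nonempty by the Krein–Rutman theorem, which gives a linear map preserving the semidefinite cone an eigenvector in that cone for its spectral radius. The correspondence $\mathcal X$ has a closed graph because $\rho_{\rm ms}$ is continuous in $L$. Kakutani's theorem therefore gives a fixed point of $(\Pi,L,X)\mapsto\{(F,G)\}\times\mathcal X(L)$, which is the required triple. ∎
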